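# A logarithmic threshold for the single-source maximum balanced flow problem in undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A flow is *balanced* if each edge carries at most a prescribed fraction of the flow value, plus a fixed allowance. We study the problem (SMBF) of computing the maximum balanced flow values from one source to all other vertices of an undirected network with $m$ edges, unit gains, nonnegative allowances and polynomially bounded data. Suppose that the balancing rates are at least $1/k$ and take $\rho$ distinct values. We give a randomized algorithm that finds all the values exactly in $(3\rho)^k m^{1+o(1)}$ time, which is almost linear when $k\log(2\rho)=o(\log m)$. Under the Orthogonal Vectors Hypothesis this threshold is sharp. For every $\delta>0$, time $O(m^{2-\delta})$ is impossible both for a single rate with $k=O_\delta(\log m)$ and for many rates with $k=O_\delta(1)$.

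## 1. Problem (SMBF)

Let $G=(V,A)$ be a connected undirected multigraph with $n=|V|$, $m=|A|\ge 2$ and a source $s$. Each edge $a$ has an integral capacity $u(a)\in[1,B]$, an integral allowance $\beta(a)\in[0,B]$ and a balancing rate $\alpha(a)\in[1/k,1]$, where $k$ is a positive integer. The rates take $\rho$ distinct values and have a common denominator at most $B$, so we may take $k\le B$. We assume $B=m^{O(1)}$. Put
$$u_z(a)=\min\{u(a),\ \alpha(a)z+\beta(a)\}.$$
An $s$–$t$ flow of value $z$ is *balanced* if it respects the capacities $u_z$. Let $z^*(t)$ be the largest value of such a flow.

**(SMBF):** Compute $z^*(t)$ for every $t\in V-\{s\}$.

For one sink, this is Minoux's problem [13], the unit-gain case of the problem of Nakayama and Su [14]. When $\alpha\equiv1/k$ and $\beta\equiv0$, it is the maximum $k$-route flow problem [9]. Binary search on $z$, as in [14], together with the maximum flow algorithm of [3], handles one sink in $m^{1+o(1)}$ time. This solves (SMBF) in $nm^{1+o(1)}$ time, and we know of no better published bound for general $k$.

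For ordinary undirected flows, the factor $n$ is removed by almost-linear Gomory–Hu algorithms [1]. For directed flows, it cannot be removed under the Strong Exponential Time Hypothesis (SETH) [10]. The algorithm of [1] does not solve (SMBF), because each sink has its own value of $z$ and hence its own capacities. Cut trees for multiroute flows are studied in [7]. Gomory–Hu trees with varying capacities are studied in [2], at a cost exponential in the total number of varying edges. Here all $m$ edges may vary.

Theorem 11 removes the factor $n$ when $k\log(2\rho)=o(\log m)$. Theorem 13 gives the matching conditional lower bounds. These lower bounds also apply to the all-pairs problem, but our algorithm is for a single source only.

Let $\hat G$ be obtained by subdividing each edge $a$ into a *fixed* edge of capacity $u(a)$ and a *moving* edge of capacity $\alpha(a)z+\beta(a)$. Write the capacity of an edge of $\hat G$ as $c_z=Cz+D$, where $C=0$ on fixed edges.

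A *cut* is a vertex set that does not contain $s$. Let $\partial X$ be the set of edges with exactly one end in $X$. For an edge function $y$, write $y(X)=\sum_{a\in\partial X}y(a)$. The minimum $s$–$t$ cut values in $(G,u_z)$ and $(\hat G,c_z)$ agree, and we denote them by $\lambda_z(t)$. The following is the cut form of [14, Proposition 2].

**Proposition 1**
We have $\lambda_z(t)\ge z$ exactly for $z\in[0,z^*(t)]$, and
$$z^*(t)=\min\Big\{\frac{D(X)}{1-C(X)}:\ X\text{ a cut of }\hat G,\ t\in X,\ C(X)<1\Big\}.\tag{1.1}$$
Moreover, $z^*(t)=0$ or $1\le z^*(t)\le mB$.

*Proof.* By the max-flow min-cut theorem, $z\ge 0$ is the value of a balanced flow if and only if $D(X)\ge(1-C(X))z$ for all cuts $X\ni t$. Since $D\ge0$, only cuts with $C(X)<1$ matter. Each $D(X)$ is an integer. The cut consisting of $t$ and its neighbours in $\hat G$ has $C=0$ and $D\le mB$. □

**Theorem 2** [known results]
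Consider an undirected graph with $m$ edges and polynomially bounded integral capacities $c$. Each of (a)–(d) can be computed in $m^{1+o(1)}$ time with high probability.

(a) A minimum cut and an acyclic maximum flow between two vertices [3, 16].

(b) The minimum cut values between $s$ and all other vertices [1].

(c) Given disjoint nonempty vertex sets $K_1,K_2,\dots$, pairwise disjoint sets $U_i$ such that $U_i$ has minimum capacity among the sets containing $K_i$ and avoiding all other $K_j$ [11].

(d) A weighted tree whose leaves are the vertices, with the following property. For every vertex set $X$, the minimum weight of tree edges separating $X$ from the other leaves lies between $c(X)$ and $O(\log^4m)\,c(X)$ [15].

In addition, the Lovász–Cherkassky theorem [4, 12] states:

(e) For any vertex set $I$ with $|I|\ge2$, there is a weighted family of paths between distinct vertices of $I$, respecting $c$, in which the paths ending at each $x\in I$ have total weight equal to the minimum cut value between $x$ and $I-\{x\}$. □

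We use submodularity of cut capacities freely, together with a standard three-set inequality.

**Proposition 3**
Let $w\ge0$, and let $X_1,X_2,X_3$ be vertex sets. Let $X_i'$ be the part of $X_i$ outside the other two. Then
$$w(X_1\cap X_2\cap X_3)+\sum_i w(X_i')\le\sum_i w(X_i).$$

*Proof.* The sets on the left have membership patterns $111,100,010,001$, any two of which differ in two places. An edge joining two of these sets counts twice on each side. An edge with exactly one end in their union counts once on the left and at least once on the right. □

## 2. Path Sampling Algorithm

We divide the range of $z$ into short windows. An optimal cut in (1.1) has fewer than $k$ moving edges, and it is nearly minimum at the start of its window. A random flow path therefore crosses it exactly once, at a given moving edge, with probability about $1/k$ or more. We raise capacities slightly along such paths. If the paths hit the right edges, one static capacity function identifies an optimal cut, wherever $z^*(t)$ lies in the window. The remaining steps let many sinks share this computation.

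Adding capacity without harming an unknown cut is in the spirit of flow-augmentation [8]. The use of a guiding tree with isolating cuts follows work on Gomory–Hu trees [1, 11], and contraction on both sides of a pivot cut goes back to [6].

Let $b=O(\log^4m)$ be an integer at least twice the approximation factor in Theorem 2(d) for $\hat G$. Set
$$\Lambda=\lceil\log_2m\rceil+2,\quad d=\lceil\sqrt\Lambda\,\rceil,\quad r=2^d,\quad L=2500\Lambda^2,$$
$$\eta=\frac1{6k^2},\quad R=\Big\lceil\frac4\eta\ln(2n)\Big\rceil,\quad \pi=\frac{(\mathrm e\rho)^{-k}}{7kRdr(6b)^d}.$$
Let $1/\varepsilon$ be the least power of two that is at least $\max\{6k^2,\,100bL\Lambda\}$. Note that $n\le2^{\Lambda-1}\le r^d$.

**Input:** $(G,u,\alpha,\beta,s)$
**Output:** a value $\hat z(t)$ for each $t\ne s$

**Step 1: Windows.**
Set $\hat z(t)\leftarrow0$ if $\lambda_1(t)<1$, and $\hat z(t)\leftarrow\infty$ otherwise. For each $z_0=2^i(1+j\varepsilon)\le mB$, with integers $i\ge0$ and $0\le j<1/\varepsilon$, do the following.

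- Set $c\leftarrow c_{z_0}/z_0$ and $T\leftarrow\{t\in V-\{s\}:\lambda_{z_0}(t)\ge z_0\}$. The elements of $T$ are the *terminals*.
- Order $T$ by a depth-first traversal of the tree of Theorem 2(d) for $(\hat G,c)$.
- Run Steps 2–5 independently $\lceil3\pi^{-1}\ln m\rceil$ times.

**Step 2: Blocks and anchors.**
The only block of level $0$ is $T$. For $\ell=0,\dots,d-1$, split each block of level $\ell$ into at most $r$ consecutive parts of size at most $r^{d-\ell-1}$. Keep each part independently with probability $1/(2b)$ as a block of level $\ell+1$.

Choose a uniform level in $\{0,\dots,d-1\}$, and use only its blocks from now on. If it has no nonempty block, end this run. In each block, choose an *anchor* uniformly among the first elements of its parts. Let $I$ be the set of anchors.

**Step 3: A flow from the anchors.**
Perform $R$ rounds of the following.

- Put each anchor not yet served into a set $P$, independently with probability $\eta/2$.
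- Merge $(I\cup\{s\})-P$ into one sink. Find an acyclic maximum flow $f$ to this sink under capacities $c$, in which each $x\in P$ supplies an amount $\sigma(x)\le1$.
- The round *serves* each $x\in P$ with $\sigma(x)\ge1-\eta$.

Choose one round uniformly. From now on, $f$ and "served" refer to that round.

**Step 4: Static capacities.**
To draw a *random forest*, let each non-sink vertex with positive outflow choose one outgoing edge, independently and with probability proportional to $f$. Take the union of the resulting paths from the served anchors to the sink, as a set of edges of $\hat G$.

Choose $j\in\{0,\dots,k-1\}$ uniformly. Independently draw random forests $F_1,\dots,F_j$ and uniform values $h_1,\dots,h_j$ from the $\rho$ rates. Set
$$h\leftarrow\sum_ih_i,\qquad M(a)\leftarrow\sum_{i:\,a\in F_i}h_i,\qquad w(a)\leftarrow c(a)+\varepsilon\max\{C(a),M(a)\}.$$

**Step 5: Evaluation.**
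Apply Theorem 2(c), with capacities $w$, to the blocks and $\{s\}$. For each block $K$ with a served anchor $p$, merge everything outside $U_K$ into $s$, and call the resulting graph $G_K$.

Run the procedure of Proposition 10 on $G_K$. It records numbers $\omega$ for terminals $t\in K$, each being the weight of a cut of $G_K$ containing $p$ and $t$. For each record with $\omega<1+\varepsilon$, set
$$\hat z(t)\leftarrow\min\Big\{\hat z(t),\ z_0\Big(1+\frac{\omega-1-\varepsilon h}{1-h}\Big)\Big\}.\tag{2.1}$$

To analyse the algorithm, fix $z_0$. By the definition of $T$,
$$w(Y)\ge c(Y)\ge1\quad\text{for every cut }Y\text{ meeting }T.\tag{2.2}$$
The capacities at $z_0(1+\tau)$, divided by $z_0$, are $c+\tau C$.

A *target* is a pair $(t,X)$ such that $z^*(t)=z_0(1+\tau^*)$ with $0\le\tau^*<\varepsilon$, and $X$ attains (1.1). For a target we have $t\in T$ and
$$\tau^*=\frac{c(X)-1}{1-C(X)},\qquad c(X)+\varepsilon C(X)<1+\varepsilon.\tag{2.3}$$
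Every moving edge has $c(a)\ge C(a)\ge1/k$. Since $C(X)<1$, at most $k-1$ moving edges lie in $\partial X$.

**Proposition 4**
List any subset of $T$ in the order of Step 1. Every cut $Y$ separates at most $b\,c(Y)$ consecutive pairs of this list.

*Proof.* Deleting entries cannot increase the count, so consider $T$ itself. Take a minimum-weight set of tree edges separating $Y$ from the other leaves. Its weight is at most $b\,c(Y)/2$, and the tree path of every separated consecutive pair meets it.

A tree edge on such a path has terminals on both sides. One side is a cut, so the edge has weight at least $1$ by (2.2) and Theorem 2(d). In depth-first order, each tree edge lies on the paths of at most two consecutive pairs. □

**Proposition 5**
Let $(t,X)$ be a target. With probability at least $1/(dr(6b)^d)$, Step 2 produces a block containing $t$ whose anchor lies in $X$, and $X$ meets no other block.

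*Proof.* Call a level *clean* if one of its blocks contains $t$ and $X$ meets none of its other blocks. Level $0$ is clean.

Suppose that level $\ell$ is clean and that $X$ contains no first element of a part of the block of $t$. Each part that meets $X$ then contains a separated consecutive pair. Since $c(X)\le2$, there are at most $2b$ such parts. So level $\ell+1$ is clean with probability at least
$$\frac1{2b}\Big(1-\frac1{2b}\Big)^{2b-1}\ge\frac1{6b}.$$

The parts at level $d-1$ are singletons. Hence, with probability at least $(6b)^{-d}$, some clean level has a first element in $X$. That level and that element are chosen with probability at least $1/(dr)$. □

**Proposition 6**
Each anchor is served by the chosen round of Step 3 with probability at least $1/(2R)$.

*Proof.* Apply Theorem 2(e) to $I\cup\{s\}$. By (2.2), the paths ending at an anchor have total weight at least $1$. For each anchor, take a scaled copy of these paths with total weight exactly $1$.

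Consider a round with $N$ unserved anchors, and put $q=\eta/2$. For each $x\in P$, keep those of its paths whose other end is not in $P$. No path is kept for both of its ends, so the kept paths give a feasible flow. The expected discarded weight is at most $q^2N$.

Thus the maximum flow has $\mathbf E\sum_{x\in P}(1-\sigma(x))\le q^2N$. The expected number of anchors served is therefore at least $qN-q^2N/\eta=\eta N/4$.

After $R$ rounds, the expected number of unserved anchors is at most $1/2$. With probability at least $1/2$, every anchor has been served in some round. □

Let $K$ be a block with a served anchor $p$. A cut is *admissible* for $K$ if it contains $p$ and meets no other block. Every cut of $G_K$ containing $p$ is admissible.

**Proposition 7**
Update (2.1) is well defined and never makes $\hat z(t)$ smaller than $z^*(t)$.

*Proof.* Let $Y\ni t$ be admissible with $w(Y)=\omega<1+\varepsilon$. Each $F_i$ contains a path from $p$ to $s$ or to another anchor, and this path crosses $\partial Y$. Hence $M(Y)\ge h$. With $\mu=\max\{C(Y),h\}$, we obtain
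$$\omega\ge c(Y)+\varepsilon\mu.$$
By (2.2), $\mu<1$ and $\tau=(\omega-1-\varepsilon h)/(1-h)$ lies in $[0,\varepsilon)$. Therefore
$$c(Y)+\tau C(Y)\le\omega-(\varepsilon-\tau)\mu\le\omega-(\varepsilon-\tau)h=1+\tau.$$
Since $C(Y)<1$, formula (1.1) gives $z^*(t)\le z_0(1+\tau)$. □

**Proposition 8**
Let $(t,X)$ be a target, and suppose that $X$ is admissible for a block with a served anchor $p$. With probability at least $(\mathrm e\rho)^{-k}/(\mathrm ek)$, Step 4 gives
$$h=C(X),\qquad w(X)=c(X)+\varepsilon C(X).\tag{2.4}$$

*Proof.* Consider one random forest $F$, and let $W_x$ be the path from $x\in P$ determined by the random choices. Induction along a topological order of $f$ gives
$$f(a)=\sum_{x\in P}\sigma(x)\Pr[a\in W_x].$$
Let $N_x=|W_x\cap\partial X|$. Admissibility gives $N_p\ge1$. Since $f\le c$, $c(X)\le1+\varepsilon$ and $\sigma(p)\ge1-\eta$,
$$\sigma(p)\,\mathbf E(N_p-1)+\sum_{x\ne p}\sigma(x)\,\mathbf EN_x\le\varepsilon+\eta.$$
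Served anchors have $\sigma\ge1/2$. So, except with probability at most $2(\varepsilon+\eta)$, we have $N_p=1$ and $N_x=0$ for all other served anchors.

Let $a\in\partial X$ be a moving edge. If $W_p$ avoids $a$, it uses another edge of $\partial X$. Hence
$$\sigma(p)\Pr[a\notin W_p]\le c(X)-c(a)\le1+\varepsilon-1/k,$$
which gives $\Pr[a\in W_p]\ge1/k-\varepsilon-\eta$. Since $\varepsilon\le\eta=1/(6k^2)$,
$$\Pr[F\cap\partial X=\{a\}]\ge\frac1k-3(\varepsilon+\eta)\ge\frac1k\Big(1-\frac1k\Big).$$

With probability $1/k$, the chosen $j$ equals the number of moving edges in $\partial X$. For each ordering $a_1,\dots,a_j$ of these edges, consider the event that $F_i\cap\partial X=\{a_i\}$ and $h_i=C(a_i)$ for all $i$. These $j!$ events are disjoint, and each implies (2.4). Their total probability is at least
$$\frac{j!}{k^j}\,\rho^{-j}\Big(1-\frac1k\Big)^j\ge\mathrm e^{-k}\rho^{-k}\mathrm e^{-1},$$
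because $j\le k-1$ and $j!/k^j\ge k!/k^k\ge\mathrm e^{-k}$. □

It remains to solve the static problem in Step 5. Below, $H$ is a graph obtained from $G_K$ by merging vertices into $p$ or into $s$, and $S$ is a set of unmerged terminals other than $p$.

A *$p$-cut* is a cut containing $p$. We identify it with the corresponding cut of $\hat G$, so it has weight at least $1$. It is *light* if its weight is at most $1+\varepsilon$, and *moderate* if its weight is at most $9/8$. Proposition 3 and (2.2) imply:

$$\text{If each of three }p\text{-cuts contains a terminal lying in neither of the others, their weights sum to at least }4.\tag{2.5}$$

**Proposition 9**
There is a randomized procedure $\mathrm{Cover}(H,S)$ using at most $\Lambda+1$ minimum cut computations. It returns $\emptyset$ if there is no light $p$-cut, and otherwise returns a moderate $p$-cut $Y$. For each fixed light $p$-cut $X$,
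$$\Pr[X\cap S\not\subseteq Y]\le\Lambda/L.$$

*Proof.* Start with a minimum $p$-cut $Y$, and return $\emptyset$ if it is not light. For $\nu=2^{\Lambda-1},\dots,2,1$, do the following.

List $S-Y$ in order. Choose a uniform residue modulo $L\nu$, and *forbid* the terminals whose positions have that residue. Among the cuts $Y'\supseteq Y$ containing no forbidden terminal, minimize
$$w(Y')-\frac{2\varepsilon}{\nu}\,|S\cap(Y'-Y)|,$$
and replace $Y$ by the minimizer. This is one minimum cut computation, after joining $p$ to each listed terminal by an edge of capacity $2\varepsilon/\nu$.

We first bound the weight. By Proposition 4, the listed terminals in $Y'$ form at most $b\,w(Y')+1\le2b\,w(Y')$ runs. Each run is shorter than $L\nu$. Comparing $Y'$ with the feasible choice $Y$ gives
$$w(Y')\le w(Y)+4\varepsilon bL\,w(Y')\le w(Y)+\frac{w(Y')}{25\Lambda}.$$
The final weight is therefore at most $(1+\varepsilon)/(1-1/25)<9/8$.

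Now suppose that $|S\cap(X-Y)|\le\nu$, which holds at the start. With probability at least $1-1/L$, no terminal of $X$ is forbidden. Then $X\cup Y'$ is feasible, so
$$\frac{2\varepsilon}\nu|S\cap(X-Y')|\le w(X\cup Y')-w(Y')\le w(X)-w(X\cap Y')\le\varepsilon.$$
Thus at most $\nu/2$ terminals of $X\cap S$ remain outside $Y'$. If all $\Lambda$ iterations succeed, none remains. □

**Proposition 10**
Let $G_K$ have $m_K$ edges. In $m_Km^{o(1)}$ time one can record, for terminals $t\in K$, weights of $p$-cuts containing $t$, with the following guarantee. For each fixed $t\in K$ and light $p$-cut $X\ni t$, a weight at most $w(X)$ is recorded for $t$ with probability at least $4/5$.

*Proof.* Record the minimum $p$-cut weight for $p$ itself. Let $Y_0=\mathrm{Cover}(G_K,K-\{p\})$, and make an *unmarked* call of the following procedure on $(G_K,(K-\{p\})\cap Y_0)$.

A call on $(H,S)$ stops if $S=\emptyset$ or its depth exceeds $240\Lambda$. Otherwise it chooses a uniform pivot $q\in S$ and finds a minimum $p$-cut $Q$ containing $q$. It records $w(Q)$ for all terminals in $S\cap Q$.

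Let $H_q$ be $H$ with $q$ merged into $s$, and let $Y=\mathrm{Cover}(H_q,S-\{q\})$. The call has these children:

- (a) $H$ with the complement of $Q$ merged into $s$, with terminals $S\cap Q\cap Y$.
- (b) $H$ with $Q$ merged into $p$, with terminals $S-Q$.
- (c) Only if the call is unmarked: $H_q$, with terminals $(S\cap Y)-Q$.

Child (c) and all its descendants are *marked*.

*An invariant.* In every call, some moderate $p$-cut $W$ contains $S$, and consequently $Q$ is moderate. Initially take $Y_0$. For child (a) take $Q$, and for child (c) take $Y$. For child (b) take $W\cup Q$. It has weight at most $w(W)$ by submodularity, since $W\cap Q$ contains $q$.

*Following $t$.* Suppose that a call has $t\in S$ and a light $p$-cut $X\ni t$. If $q\notin X$, then $X$ is a light cut of $H_q$, and $t\in Y$ except with probability $\Lambda/L$. Assume that this failure does not occur. There are four cases.

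1. If $t\in Q$ and $q\in X$, then $w(Q)\le w(X)$ is recorded for $t$, and we are done.
2. If $t\in Q$ and $q\notin X$, continue in child (a) with $X\cap Q$. Its weight is at most $w(X)$, because $X\cup Q$ contains $q$.
3. If $t\notin Q$ and $q\in X$, continue in child (b) with $X\cup Q$. Its weight is at most $w(X)$, because $X\cap Q$ contains $q$.
4. If $t\notin Q$ and $q\notin X$, continue in child (c) with $X$.

Case 4 cannot occur in a marked call. To see this, let $q_0$ and $Q_0$ be the pivot and cut of the last unmarked ancestor. All current cuts avoid $q_0$, and $S\cap Q_0=\emptyset$. In Case 4, the moderate cuts $X,Q,Q_0$ would satisfy the hypothesis of (2.5) with terminals $t,q,q_0$. But their weights sum to at most $27/8<4$.

*Depth.* For $x,y\in S$, say that $x$ *forces* $y$ if every moderate $p$-cut of $H$ containing $x$ also contains $y$. This is a preorder.

No three terminals are pairwise incomparable. Otherwise, for each of them, intersect two moderate cuts that contain it, one missing each of the other two terminals. Each intersection has weight at most $9/4-1=5/4$, contradicting (2.5).

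By Dilworth's theorem, some chain contains at least half of $S$. So with probability at least $1/4$ the pivot is *good*, meaning that it forces at least $|S|/8$ terminals and is forced by at least $|S|/8$ terminals. Terminals forced by $q$ lie in $Q$, and terminals forcing $q$ lie outside $Y$. For a good pivot, children (a) and (b) thus have at most $7|S|/8$ terminals each.

The sequence of calls following $t$ uses child (c) at most once. It therefore contains at most $\log_{8/7}n+2\le6\Lambda$ good pivots, and its expected length is at most $24\Lambda$. By Markov's inequality, it exceeds the depth limit with probability at most $1/10$. The probability that Cover fails along it, including the initial call, is at most $(240\Lambda+1)\Lambda/L\le1/10$.

*Time.* In each graph, delete loops and combine all $p$–$s$ edges into one. Every vertex other than $p$ and $s$ survives in exactly one of children (a) and (b), and its degree does not increase. Hence the unmarked calls at each depth have total size $O(m_K)$.

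The same argument applies within each marked subtree. All calls together have size $O(\Lambda^2m_K)$, and each uses $O(\Lambda)$ minimum cut computations. □

**Theorem 11**
Under the assumptions of Section 1, the algorithm solves (SMBF) exactly with probability $1-O(1/m)$, in time
$$(\mathrm e\rho)^kk^{O(1)}m^{1+o(1)}\le(3\rho)^km^{1+o(1)}.$$
In particular, the maximum $k$-route flow values from one source to all vertices of an undirected network with polynomially bounded integral capacities can be found in $m^{1+o(1)}$ time whenever $k=o(\log m)$.

*Proof.* By Proposition 1, Step 1 identifies all sinks with $z^*(t)=0$. Every other sink belongs to a target $(t,X)$ for some $z_0$. By Proposition 7, $\hat z(t)\ge z^*(t)$ throughout.

Consider one run of Steps 2–5 for this $z_0$. Suppose that the events of Propositions 5, 6 and 8 occur, and let $K$ be the block of $t$. The cut $X\cup U_K$ contains $K$ and avoids all other blocks. Minimality of $U_K$, submodularity, (2.3) and (2.4) give
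$$w(X\cap U_K)\le w(X)<1+\varepsilon.$$

With probability at least $4/5$, Proposition 10 then records for $t$ a weight $\omega\le c(X)+\varepsilon h$. Since $h=C(X)$, formulas (2.1) and (2.3) give $\hat z(t)\le z^*(t)$.

The product of the four probabilities is at least $\pi$. All runs therefore fail for $t$ with probability at most $m^{-3}$. A union bound over the sinks and the subroutines of Theorem 2, with their success probabilities amplified, proves correctness.

There are $O(\varepsilon^{-1}\log m)$ windows. In each computation the capacities become polynomially bounded integers after scaling. The sets $U_K$ are disjoint, so $\sum_Km_K=O(m)$, and one run takes $k^{O(1)}m^{1+o(1)}$ time. Finally,
$$r(6b)^d=2^{O(\sqrt{\log m}\,\log\log m)},$$
so $\pi^{-1}=(\mathrm e\rho)^kk^{O(1)}m^{o(1)}$. □

## 3. Lower Bound

In the Orthogonal Vectors problem, we are given two lists of $N$ binary vectors, $\xi_1,\dots,\xi_N$ and $\zeta_1,\dots,\zeta_N$. We must decide whether $\xi_i\cdot\zeta_j=0$ for some $i,j$.

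The *Orthogonal Vectors Hypothesis* (OVH) says that for every $\delta>0$ there is a constant $\kappa$ such that no bounded-error algorithm solves this problem in dimension $\lceil\kappa\log_2N\rceil$ in $O(N^{2-\delta})$ time. It follows from randomized SETH [17].

Encoding successive queries by monotone changes to a network is familiar from lower bounds for incremental flows [5]. Our network is static and undirected. The queries come from two opposing effects: advancing the sink along a path pulls vertices into the cut, while increasing $z$ pulls them out.

**Proposition 12**
Let $g,\ell\ge1$ be integers, $k=6g$ and $\rho=2^\ell-1$. Orthogonal Vectors in dimension $g\ell$ reduces in $O(Nk\rho)$ time to one instance of (SMBF) with $m=O(Nk\rho)$, $B=O(m^2)$, $\beta\equiv0$ and $\rho$ distinct rates, the smallest of which is $1/k$.

*Proof.* We may assume that no vector is zero. Read each vector as $g$ digits of $\ell$ bits, so that each digit lies in $\{0,\dots,\rho\}$.

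*Parameters.* For a sufficiently large absolute integer constant $K_0$, set
$$J=N+2,\qquad\Delta=K_0k\rho,\qquad\Theta=2\Delta^2JN,$$
$$\alpha_h=\frac{\Delta+h-1}{k\Delta}\quad(1\le h\le\rho),\qquad z_i=k(\Theta+4J\Delta i)\quad(1\le i\le N).$$

There are two kinds of edges. A *plain* edge has $u\le\Theta$ and rate $1/k$, so its capacity at every $z_i$ is $u$. An edge of *type $h$* has $u=4\Theta$ and rate $\alpha_h$, so its capacity at $z_i$ is $\alpha_hz_i$. Edges of capacity zero are omitted. Cuts are now taken in $G$ itself.

*The spine.* Create vertices $t_1,\dots,t_N$ and $t_{N+1}=s$. Consecutive ones will be joined by *links*, defined below. An *$i$-cut* is a cut whose intersection with the spine is $\{t_1,\dots,t_i\}$.

*Dials.* For each digit position $\gamma$, create two paths, called the first and second *dial* of $\gamma$. Each has the form
$$t_1=x_0,\ x_1,\ \dots,\ x_\rho,\ x_{\rho+1}=s,$$
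with new interior vertices. The edge $x_0x_1$ is plain with capacity $\Theta$, and $x_hx_{h+1}$ has type $h$ for $1\le h\le\rho$.

A dial is *in position $h$* if the cut contains exactly $x_0,\dots,x_h$ from it. If digit $\gamma$ of $\xi_i$ is $h$, the *prescribed positions* of these two dials at step $i$ are $h$ and $\rho-h$.

Fix an interior dial vertex $x_h$. Let $\theta_i$ be the capacity of $x_hx_{h+1}$ minus that of $x_{h-1}x_h$ at $z_i$. Then
$$\theta_i=4J\Delta i\quad(h=1),\qquad\theta_i=\Theta/\Delta+4Ji\quad(h\ge2).$$
Put $\mu_i=-J$ if $h$ is at most the prescribed position at step $i$, and $\mu_i=J$ otherwise. Join $x_h$ to each $t_i$, $1\le i\le N$, by a plain *control edge* of capacity $y_i$, where
$$y_i=\frac{\theta_i-\theta_{i-1}-\mu_i+\mu_{i-1}}2\quad(2\le i\le N),\qquad y_1=\theta_1-\mu_1+\sum_{i=2}^Ny_i.$$
These are positive integers with sum $O(\Theta/\Delta)$. By construction,
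$$\theta_i+\sum_{j>i}y_j-\sum_{j\le i}y_j=\mu_i\qquad(1\le i\le N).\tag{3.1}$$
For an $i$-cut at $z_i$, the left side is the change in dial and control capacity when the dial moves from position $h-1$ to position $h$.

*Selectors and tests.* For each $\gamma$ and each $h\in\{0,\dots,\rho\}$, create a *selector* $o_{\gamma,h}$. Join it by three plain edges of capacity $N+1$ to $x_h$ of the first dial of $\gamma$, to $x_{\rho-h}$ of the second dial, and to $s$.

Let $O_j$ be the set of selectors $o_{\gamma,h}$ such that $h$ and digit $\gamma$ of $\zeta_j$ have a common $1$-bit. It is nonempty. Create a *test vertex* $v_j$, joined by plain unit edges to the selectors in $O_j$, and by a plain edge of capacity $|O_j|-1$ to $t_1$.

*Minimum $i$-cuts.* Each dial edge has capacity between $\Theta$ and $(1+O(\rho/\Delta))\Theta$ at every $z_i$. All other edges defined so far have total capacity $O(k\rho\Theta/\Delta)=O(\Theta/K_0)$. Choose $K_0$ large enough that
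$$6g\Theta\le z_i\le(6g+\tfrac1{10})\Theta$$
and that every $i$-cut crossing each dial once has capacity in $[2g\Theta,(2g+\tfrac1{10})\Theta]$.

Let $\Gamma_i$ be the minimum capacity of an $i$-cut at $z_i$, before the links are added. A minimizer has the following properties.

1. It crosses each dial exactly once. Every dial is crossed an odd number of times, and a further crossing would give capacity at least $(2g+2)\Theta$.
2. Each dial is in its prescribed position. By (3.1), one move toward that position saves $N+2$. The move affects only one other edge, of capacity $N+1$.
3. Each selector lies on the same side as the majority of its three neighbours along edges of capacity $N+1$, since it has at most $N$ unit edges. So $o_{\gamma,h}$ is in the cut exactly when both its dial neighbours are, that is, when $h$ is digit $\gamma$ of $\xi_i$.
4. If $\chi_j$ selectors of $O_j$ lie in the cut, then $v_j$ contributes $\min\{|O_j|-\chi_j,\ |O_j|-1+\chi_j\}$. This equals $|O_j|-\chi_j$ when $\chi_j\ge1$, and is one less than that when $\chi_j=0$.

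By property 3, $\chi_j=0$ exactly when $\xi_i\cdot\zeta_j=0$. Consequently
$$\Gamma_i=E_i-|\{j:\xi_i\cdot\zeta_j=0\}|,\tag{3.2}$$
where $E_i$ is the capacity contributed by the edges not incident to test vertices, plus $\sum_j(|O_j|-\chi_j)$.

All the $E_i$ can be computed in $O(Nk\rho)$ time. Properties 2 and 3 give the positions of all dial and selector vertices, and prefix sums give the control capacities. The sum $\sum_j\chi_j$ is the total number of unit edges at the $g$ selectors in the cut.

*Links.* Join $t_i$ and $t_{i+1}$ by $k$ parallel plain edges, with nearly equal integral capacities summing to $z_i-E_i$. Since $\Gamma_i\le E_i\le\Gamma_i+N$, this sum lies in $[(4g-\frac15)\Theta,(4g+\frac1{10})\Theta]$. Thus each of these edges has capacity at most $\Theta$, and any two links together have capacity greater than $z_N$.

*Correctness.* Suppose that $\xi_i$ is orthogonal to some $\zeta_j$. By (3.2), some $i$-cut has capacity less than $z_i$ at $z_i$. Proposition 1 gives $z^*(t_i)<z_i$.

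Suppose instead that there is no orthogonal pair, and let $X$ be a cut containing $t_i$. If $X$ crosses at least two links, its capacity at $z_i$ exceeds $z_i$. Otherwise $X$ is an $i'$-cut for some $i'\ge i$, and (3.2) gives $u_{z_{i'}}(X)\ge z_{i'}$. Since $u_z(X)/z$ is nonincreasing in $z$, we get $u_{z_i}(X)\ge z_i$. Hence $z^*(t_i)\ge z_i$.

An orthogonal pair therefore exists if and only if $z^*(t_i)<z_i$ for some $i$. The number of edges is of order $Nk\rho$, and all capacities and the common denominator $k\Delta$ are $O(m^2)$. □

**Theorem 13**
Assume OVH, and let $0<\delta<1$. The following hold for bounded-error algorithms for (SMBF), even when $\beta\equiv0$.

(a) There is a constant $\kappa'$ such that instances with $\alpha\equiv1/k$ and $k\le\kappa'\log m$ cannot be solved in $O(m^{2-\delta})$ time. In particular, single-source $k$-route flow values cannot be computed in $2^{o(k)}m^{2-\delta}$ time.

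(b) There is a constant $k$ such that instances with all rates at least $1/k$ cannot be solved in $O(m^{2-\delta})$ time. Moreover, no algorithm runs in $\Phi(k)\rho^{o(k)}m^{2-\delta}$ time, for any function $\Phi$.

*Proof.* Let $\kappa$ be the constant given by OVH for $\delta/2$. Pad vectors with zeros as needed.

For (a), apply Proposition 12 with $\ell=1$ and $g=\lceil\kappa\log_2N\rceil$. Then $\rho=1$, $k=O(\log N)$ and $m=O(N\log N)$. Either running time would solve Orthogonal Vectors in $N^{2-\delta+o(1)}$ time.

For (b), take a constant $g$ and $\ell=\lceil(\kappa/g)\log_2N\rceil$. Then $k=6g$, $\rho=O(N^{\kappa/g})$ and $m=O(N^{1+\kappa/g})$. A running time $\Phi(k)\rho^{\psi(k)}m^{2-\delta}$ with $0\le\psi(k)=o(k)$ has exponent in $N$ at most
$$\frac{\kappa\,\psi(6g)}g+\Big(1+\frac\kappa g\Big)(2-\delta).$$
This is below $2-\delta/2$ for a sufficiently large constant $g$, contradicting OVH. The case $\psi=0$ gives the first assertion. □
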